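# Frequency Locking at Logarithmically Weak Coupling in Kuramoto Oscillators With Asymmetric Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ Sakaguchi–Kuramoto oscillators with phase delay $\pi/2$, each driving all slower ones with strength $K$. Their natural frequencies are at least $\Delta$ apart. Sander showed that, for equal spacing, the fastest oscillator entrains $\mathrm{int}(k)$ others, where $k=K/\Delta$. We show that no choice of frequencies increases this number, but that later groups obey no such bound. For every $k>0$ and every $M$ we construct finely tuned frequencies for which the $M$ slowest oscillators lock to each other from every initial condition. For a pair, $k$ of order $\ln\ln N/\ln N$ is enough. This is optimal up to the factor $\ln\ln N$: if $k\le c/\ln N$, no two oscillators lock, for any frequencies at least $\Delta$ apart, any phase delay, and any network with couplings at most $K$.

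## I. Introduction

In this paper we ask how weak the coupling can be if some of the oscillators in a one-way network are to lock. The network is that of Sander [1], who took it from a model of learning in neurons [2]. Every oscillator drives all slower ones, and the natural frequencies are spaced by $\Delta$.

For phase delay $\pi/2$ (Type 1 oscillators), Sander found that the leader entrains exactly $\mathrm{int}(k)$ followers. The first threshold is thus $k=1$, as for an isolated pair. His simulations also show locked groups among the remaining oscillators, and he left these unexplained.

Here we allow any frequencies whose spacings are at least $\Delta$. Sander's bound on the leading group survives. The later groups are quite different. The faster oscillators can be tuned to form a periodic train of pulses, which locks slower oscillators that could never lock by themselves. The first threshold then falls from $1$ to $(\ln N)^{-1+o(1)}$, and we prove that it can fall no further.

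The closest earlier work is [1]. Locking of a whole population has been studied on acyclic networks [3], and for evenly spaced frequencies with symmetric coupling [4]. Secondary clusters have been studied for oscillators with inertia [5]. We know of no earlier result on the weakest coupling at which some pair with separated frequencies can lock.

We borrow several ideas. A sinusoidally forced phase obeys a Riccati equation [6], and its locking intervals correspond to spectral gaps [7]. Fourier analysis in the natural frequency is familiar from Landau damping of oscillators [8]. The amplification of a weak pulse, one octave at a time, resembles that of a weak barrier in an interacting electron gas [9]. The only deep result we use is the Carleson–Hunt inequality [10].

## II. Model Definition

The general Sakaguchi–Kuramoto system is

$$\dot\theta_l=\omega_l-\sum_j K_{lj}\sin(\theta_l-\theta_j+\alpha),\qquad l=0,\dots,N-1. \tag{1}$$

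We always assume that the frequencies are *separated*, meaning $\omega_l-\omega_{l+1}\ge\Delta$, and we put $k=K/\Delta$. The Type 1 one-way model is

$$\dot\theta_l=\omega_l-K\sum_{j<l}\cos(\theta_l-\theta_j). \tag{2}$$

A set of oscillators is *locked* if their phase differences, taken as real numbers, stay bounded for $t\ge0$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

We will use the identity behind Sander's thresholds:

$$2\sum_{l\le m}\sum_{j<l}\cos(\theta_l-\theta_j)=\Big|\sum_{l\le m}e^{i\theta_l}\Big|^2-(m+1). \tag{3}$$

## III. Results

We begin with two simple facts which suggest that $k+1$ is the natural size of a group.

**Proposition 1.** *Consider Eq. (2).*

*(a) For any separated frequencies, if oscillators $0,\dots,m$ are locked, then $m\le k$.*

*(b) If $\omega_l=\omega_0-l\Delta$ and $k$ is a positive integer, then in every solution oscillator $l$ has mean frequency $\omega_0-(k+1)\Delta\,\mathrm{int}\big(l/(k+1)\big)$.*

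Part (b) gives a staircase like the one in Fig. 7 of [1]. Our main result is that other frequencies behave very differently.

**Theorem 2.** *Let $k>0$, $\kappa=\min(k,1)$ and $M\ge2$. There are separated frequencies for Eq. (2), with*

$$N\le\exp\Big(C\,\frac M\kappa\ln\frac M\kappa\Big),$$

*such that the last $M$ are spaced by exactly $\Delta$, and these $M$ oscillators are locked for every initial condition.*

Exponentially many oscillators are necessary, in any network.

**Theorem 3.** *Consider Eq. (1) with $N\ge2$, separated frequencies, any $\alpha$, and any matrix with $|K_{lj}|\le K$. If $k\le c/\ln N$, then in every solution $\theta_l-\theta_j$ increases by at least $1/4$ in each time interval of length $1/\Delta$, for all $l<j$. In particular, no pair is locked.*

Let $k_*(N)$ be the infimum of the $k$ for which Eq. (2), with some separated frequencies, has a locked pair. Adding slower oscillators does not affect the faster ones. So, for large $N$, the two theorems give

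$$\frac{c}{\ln N}\ \le\ k_*(N)\ \le\ \frac{C\ln\ln N}{\ln N}. \tag{4}$$

## IV. Analytical Treatment

### A. The leading group and the staircase

For Proposition 1(a), all $m+1$ oscillators have mean frequency $\omega_0$. Sum Eq. (2) over them, average in time, and use Eq. (3):

$$\Delta\, m(m+1)/2\le\sum_{l\le m}(\omega_0-\omega_l)\le K(m+1)/2 .$$

For (b), consider a recurrent point of the flow on the torus. Suppose that the first $l\le k$ phases keep constant differences. By Eqs. (18)–(20) of [1], the sum of their unit vectors has squared modulus $l(k+1-l)/k$, and the autonomous equation for $\theta_l-\theta_0$ has a fixed point. Recurrence forces $\theta_l-\theta_0$ to sit at a fixed point.

By induction the first $k+1$ oscillators turn rigidly, and the same formula shows that their sum vanishes. The argument then starts again with oscillator $k+1$.

Thus $\dot\theta_l$ has the stated value almost everywhere for every invariant probability measure. Every limit of time averages along a solution is an average over such a measure, which proves (b). ∎

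### B. The lower bound

We prove Theorem 3 in units with $\Delta=1$. Fix a smooth function $0\le\chi\le1$, supported in $(-\pi,\pi)$ and equal to $1$ on $[0,1]$. Take any phases at $t=0$, and multiply the coupling by $s\chi(t)$, where $0\le s\le1$. For $s=1$ the solution is unchanged on $[0,1]$.

Let $\hat g_l(m)$ be the Fourier coefficients of $g_l=\dot\theta_l-\omega_l$ on $[-\pi,\pi]$, and let $b=\sup_{l,m}|\hat g_l(m)|$. Then

$$\theta_l=\nu_lt+\text{const}+\psi_l(t),\qquad |\nu_l-\omega_l|\le b,$$

where $\psi_l$ has mean zero and $\hat\psi_l(m)=\hat g_l(m)/im$.

Put $p(m)=\max_l|\hat\psi_l(m)|$. We use $p(m)\le b/|m|$ for $|m|\le N^4$. For larger $|m|$ we sum over $l$, and use Cauchy–Schwarz with $|g_l|\le Nk$. This gives

$$\sum_mp(m)\le C(b\ln N+k).$$

Suppose that $b\le Lk$, where $L$ is an absolute constant chosen below. If $k\ln N$ is small enough, then $b\le1/8$ and $\sum p\le1/8$. The Fourier coefficients of all the functions $e^{\pm i(\psi_l-\psi_j)}$ are then dominated by one sequence $P$, the convolution exponential of $2p$, and $\sum P\le2$. Hence

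$$|\hat g_l(m)|\le\frac k2\sum_\pm\sum_aP(a)\sum_j\big|\hat\chi\big(m-a\mp(\nu_l-\nu_j)\big)\big|.$$

The $\nu_j$ are at least $3/4$ apart and $\hat\chi$ decays rapidly. So the inner sum is at most a constant $C_\chi$, and $b\le2C_\chi k$.

Take $L=3C_\chi$. Since $b$ is continuous in $s$ and vanishes at $s=0$, the bounds hold at $s=1$. Therefore

$$|\theta_l(1)-\theta_l(0)-\omega_l|\le b+2\sum p\le3/8$$

for all initial phases, which proves the theorem. ∎

### C. The example

#### 1. The comb

Put $x_l=-\theta_l$ and $a_l=-\omega_l$. Choose the unit of time so that $K$ equals a small number $w$. Then $\Delta=w/k$, and

$$\dot x_l=a_l+w\sum_{j<l}\cos(x_l-x_j). \tag{5}$$

We define the *comb* by choosing $a_0,a_1,\dots$ in turn so that

$$x_l(0)=0,\qquad x_l(\pi)=l\pi .$$

With $x_l(0)=0$, the value $x_l(\pi)$ has positive derivative in $a_l$ and ranges over all real numbers. So the comb is unique and real analytic in $w$. Reflection about $t=0$ and $t=\pi$ shows that $\phi_l=x_l-lt$ is odd and $2\pi$-periodic.

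Write $b_l=a_l-l$ and

$$S_l=X_l+iY_l=w\sum_{j<l}e^{i(x_l-x_j)},\qquad \dot\phi_l=b_l+X_l .$$

Here $X_l$ is even and $Y_l$ is odd.

The plan is as follows. Once per period the comb aligns and gives a kick of size about $w$. The contraction rate $Y_l$ is roughly $w/t$, which amplifies the effect of the kick by $l^w$. When $l^w\approx1/w$, this opens a locking interval whose width is of order $1$, far larger than $\Delta$. The difficulty is that $w\ln l$ is then large, so perturbation theory in $w$ does not apply.

#### 2. The field of the comb

Let $\varepsilon$ be sufficiently small, and put

$$n=\mathrm{int}(\varepsilon^{-1/\varepsilon}),\qquad \tau=\ln(1/\varepsilon).$$

For $1\le l\le n$, let $T_l$ be the number of the form $2^{-m}\pi$ in $[1/l,2/l)$. Cut $[0,\pi]$ into the *pieces* $[0,T_l]$ and $[T,2T]$, for $T=T_l,2T_l,\dots,\pi/2$.

Assign $q=\varepsilon$ to the first piece and $q=\varepsilon\,(T+1/(lT)+\varepsilon)$ to the others. There are at most $C\tau/\varepsilon$ pieces, so $\sum q\le C\varepsilon\tau$.

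**Lemma 4.** *For $0\le w\le\varepsilon$ and $1\le l\le n$:*

*(a) on each piece $\int|S_l|\le C\varepsilon$, and $|\int X_l|\le Cq$ over any subinterval of the piece;*

*(b) $|b_l|\le C\varepsilon\tau$ and $|\phi_l|\le C\varepsilon\tau$;*

*(c) $\int_0^tY_l=w\ln(1+lt)+O(\varepsilon\tau)$ for $0\le t\le\pi$.*

*Proof.* Put $u_l=e^{i\phi_l}$, $v_0=1$ and $v_l=u_l-u_{l-1}$. Define

$$Q_l=\sum_{j<l}e^{-i(l-j)t}u_j,\qquad F_l=\sum_{j<l}e^{-i(l-j)t}v_j,\qquad A_l=F_l+v_l=e^{it}F_{l+1}.$$

Then

$$S_l=wu_l\bar Q_l,\qquad Q_l-Q_{l-1}=F_l,\qquad (e^{it}-1)Q_l=u_l-A_l. \tag{6}$$

Below, $I$ is an interval $[0,T]$ or $[\pi-T,\pi]$ with $0<T\le2\pi/3$. Its endpoint $0$ or $\pi$ is called $t_0$, and $\sigma$ is the distance of the time variable from $t_0$.

Put $A_*=\max_{l\le n}|A_l|$ and $\eta=\varepsilon^{3/4}$. We assume that

$$|b_l|,|\phi_l|\le\eta\quad(l\le n),\qquad \frac1T\int_IA_*^2\,dt\le4\quad\text{for all }I. \tag{7}$$

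This holds at $w=0$. We will derive the lemma from it, and recover (7) with $\eta/2$ and $2$ on the right. By continuity in $w$, (7) then holds for all $w\le\varepsilon$.

Splitting $I$ dyadically, (7) gives

$$\int_I(1+A_*)\,\sigma^{-a}\le CT^{1-a},\qquad a=1/2,\ 3/4. \tag{8}$$

*Step 1: the difference equation.* We have $\dot u_l=ib_lu_l+\frac{iw}2(Q_l+u_l^2\bar Q_l)$. Put $\beta_l=b_l-b_{l-1}$ and $U_l=u_l^2\bar F_l$. Subtracting consecutive equations,

$$\dot v_l=\frac{iw}2F_l+i\beta_l+G_l,\qquad G_l=\frac{iw}2U_l+i\beta_l(u_l-1)+h_lv_l, \tag{9}$$

where $h_l=ib_{l-1}+\frac{iw}2(u_l+u_{l-1})\bar Q_{l-1}$ and $\beta_0=h_0=0$. By (6),

$$|h_l|\le\eta+C\varepsilon(1+A_*)/\sigma .$$

For $l>n$ we discard the true values. Instead we set $u_l=1$ and $\beta_l=h_l=0$, and define $v_l$ by (9) with $v_l(t_0)=0$. The formulas for $F_l$ and $U_l$ are kept. These $v_l$ are purely imaginary. They satisfy $|\dot v_l|\le w\sum_{j<l}|v_j|$, so they grow subexponentially in $l$.

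The sequence $v'=(0,v_1,v_2,\dots)$ now satisfies $v'(t_0)=0$ and $|\mathrm{Re}\,v'_l|\le\eta|v'_l|$.

*Step 2: generating functions.* For a sequence $f$ let $\hat f=\sum_lf_l\zeta^l$, where $\zeta=re^{i\xi}$ and $r=e^{-1/n}$. Write

$$\|f\|^2=\|\hat f\|^2=\frac1{2\pi}\int_{-\pi}^\pi|\hat f|^2d\xi=\sum_l r^{2l}|f_l|^2 .$$

Let $\|\cdot\|_+$ be the same norm with the integral restricted to $0\le\xi\le\pi$. Conjugating $f$ exchanges the two half circles, so

$$\|f\|\le2\|f\|_++2\|\mathrm{Re}f\|. \tag{10}$$

It is therefore enough to work on the upper half circle, where the term $U$ is not resonant.

Since $\hat F=\zeta e^{-it}\hat v/(1-\zeta e^{-it})$, Eq. (9) has the integrating factor $\Gamma_t=(1-\zeta e^{-it})^{w/2}$. Thus

$$\hat v(t)=\frac{\Gamma_t}{\Gamma_{t_0}}+\int_{t_0}^t\frac{\Gamma_t}{\Gamma_s}\big(i\hat\beta+\hat G(s)\big)\,ds. \tag{11}$$

Put

$$y_s=\frac T{|1-\zeta e^{-is}|},\qquad \Lambda_s=(1+y_s)^{w/2},\qquad p_s=\min(y_s,y_s^{1/4}).$$

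For $s,t\in I$ we have

$$\Big|\frac{\Gamma_t}{\Gamma_s}\Big|\le\Lambda_s,\qquad \frac{T^{w/2}}{|\Gamma_s|}\le\Lambda_s,\qquad \Lambda_s\le C\varepsilon^{-1/2},\qquad \Big|\frac{\Gamma_t}{\Gamma_s}-1\Big|\le C\varepsilon(p_s+p_t). \tag{12}$$

The third bound uses $n^w\le1/\varepsilon$. For the fourth, note that $|\ln(\Gamma_t/\Gamma_s)|\le Cw\ln(1+y_s+y_t)$.

Because $|1-\zeta e^{-is}|\ge c\,\mathrm{dist}(\xi-s,2\pi\mathbb Z)$, the integrals $\int p_s^2\,d\xi$, $\int_Ip_s^2\,ds$ and $\int_I\Lambda_s^2\,ds$ are all at most $CT$. Let $B=\|\beta\|$. It follows that

$$\|\Gamma_t/\Gamma_{t_0}-1\|\le C\varepsilon\sqrt T,\qquad \int_I\|\Lambda_s\hat\beta\|\,ds\le CBT. \tag{13}$$

Let $V$ be the supremum of $\|v'(t)\|/\sqrt\sigma$ over both choices of $t_0$ and over $0<\sigma\le2\pi/3$. It is finite. We claim that

$$J:=\int_I\|\Lambda_s\hat G(s)\|_+\,ds\le C\sqrt T\,\big[\varepsilon+\varepsilon^{1/4}(V+B)\big]. \tag{14}$$

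At time $s$, for $l\ge1$,

$$U_l-e^{is}U_{l-1}=e^{is}\big[(u_l^2-u_{l-1}^2)\bar F_{l-1}+u_l^2\bar v_{l-1}\big].$$

Separate off the terms $u_1^2\bar v_0$ and $(1-u_n^2)\bar F_n$. This gives $\hat U=(m_1+m_2)/(1-\zeta e^{is})$, where

$$|m_1|\le1+2A_*,\qquad \|m_2\|\le C(1+A_*)V\sqrt\sigma .$$

On the upper half circle, $|1-\zeta e^{is}|\ge c(|\xi-t_0|+\sigma)$. Hence

$$\Big\|\frac{\Lambda_s}{1-\zeta e^{is}}\Big\|_+^2\le C\int_0^\pi\frac{1+(T/|\xi-s|)^{1/2}}{(|\xi-t_0|+\sigma)^2}\,d\xi\le CT^{1/2}\sigma^{-3/2}.$$

By (8), the term $m_1$ contributes at most $C\varepsilon\sqrt T$ to $J$. The rest of $\hat G$ has $\|\cdot\|_+$ norm at most

$$C\varepsilon(1+A_*)V\sigma^{-1/2}+C\eta(V+B).$$

Multiplying by $\Lambda_s\le C\varepsilon^{-1/2}$ and using (8) again proves (14).

*Step 3: bounds on $V$ and $B$.* Take $T=|t-t_0|$ in (11)–(14), and apply (10) to $v'$. For small $\varepsilon$ the terms in $V$ on the right can be absorbed, and we get $V\le C(\varepsilon+B)$.

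Next take $T=2\pi/3$ and $\pi/3\le t\le2\pi/3$. Put $z=v'-i(t-t_0)\beta$. Then $\mathrm{Re}\,z=\mathrm{Re}\,v'$, and (10)–(14) give

$$\|z(t)\|\le C\varepsilon+C\varepsilon^{1/4}(V+B)+C\varepsilon\|(1+p_t)\hat\beta\|.$$

The average of the last term over $t$ is at most $C\varepsilon B$.

The two sequences $z$ belonging to $t_0=0$ and $t_0=\pi$ differ by $i\pi\beta_l$ in each entry $l\le n$. Therefore $B\le C\varepsilon+C\varepsilon^{1/4}(V+B)$. Together with the bound on $V$, this gives

$$V+B\le C\varepsilon,\qquad J\le C\varepsilon\sqrt T. \tag{15}$$

*Step 4: the amplitudes $A_l$.* We have

$$A_l=\frac1{2\pi}\int_{-\pi}^\pi\frac{\hat v\,\zeta^{-l}}{1-\zeta e^{-it}}\,d\xi ,$$

and $|\zeta^{-l}|\le e$ for $l\le n$. Let $A_l^0$ be the same integral with $\hat v$ replaced by $\Gamma_t/\Gamma_{t_0}$. We claim that

$$\Big\|\max_{l\le n}|A_l-A_l^0|\Big\|_{L^2(I)}\le C\varepsilon\sqrt T. \tag{16}$$

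On the lower half circle, $1/(1-\zeta e^{-it})$ has $L^2$ norm at most $C\sigma^{-1/2}$. Also $\|\hat v-\Gamma_t/\Gamma_{t_0}\|\le C\varepsilon\sqrt\sigma$, by (13) and (15). So this half contributes at most $C\varepsilon$ at each $t$.

For the upper half, write

$$(1-\zeta)^{w/2-1}=\sum_m\lambda_m\zeta^m,\qquad (1-\zeta)^{-w/2}=\sum_m\mu_m\zeta^m .$$

The $\lambda_m$ are positive and nonincreasing, with $\lambda_m\le C(1+m)^{-w/2}$. Also $0\le\mu_m\le Cwm^{w/2-1}$ for $m\ge1$.

Let $g_j(s)$, $j\in\mathbb Z$, be the Fourier coefficients in $\xi$ of $1_{[0,\pi]}(i\hat\beta+\hat G(s))/\Gamma_s$. By (11), the upper half contributes

$$r^{-l}\int_{t_0}^t\sum_{m\ge0}\lambda_mr^me^{-imt}g_{l-m}(s)\,ds .$$

By Cauchy–Schwarz, the terms with $m<1/T$ have a sum of modulus at most $CT^{(w-1)/2}\|g\|_{\ell^2}$. By Abel summation, the remaining terms have a sum of modulus at most $CT^{w/2}g^*(t)$, where

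$$g^*(t)=\sup_{j_1\le j_2}\Big|\sum_{j=j_1}^{j_2}g_je^{ijt}\Big|.$$

The Carleson–Hunt inequality [10] states that $\|g^*\|_{L^2(0,2\pi)}\le C\|g\|_{\ell^2}$. By Minkowski's inequality and (12), the upper half therefore contributes to (16) at most

$$CT^{w/2}\int_I\|g(s)\|_{\ell^2}\,ds\le C(BT+J)\le C\varepsilon\sqrt T .$$

This proves (16).

The main term is explicit:

$$A_l^0=e^{-ilt}\sum_{j=0}^lP_je^{ij(t-t_0)},\qquad P_j=\lambda_{l-j}\mu_j\ge0,\qquad \sum_jP_j=1 .$$

Thus $|A_l^0|\le1$, and (16) improves the second bound in (7) to $(1+C\varepsilon)^2\le2$.

For $1\le j\le l$ we have $P_j\le(Cw/j)\,\big(j/(l+1-j)\big)^{w/2}$. Treating $j\le l/2$ and $j>l/2$ separately gives

$$\sum_{j\le1/T}jP_j\le Cw/T,\qquad \sum_{j>1/T}P_j^2\le Cw^2T .$$

Put $\rho=\sum_{j\le1/T}P_j$, which lies in $[0,1]$. We use $|e^{ij(t-t_0)}-1|\le jT$ for $j\le1/T$, and Parseval's identity for the other terms. With (16), we obtain

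$$\int_I|A_l-\rho e^{-ilt}|\,dt\le C\varepsilon T. \tag{17}$$

*Step 5: conclusion.* On the first piece, $|S_l|\le wl$, so $\int|S_l|\le2\varepsilon$.

On a piece $[T,2T]$, apply (17) with $I=[0,2T]$, or with $I=[\pi/2,\pi]$ for the last piece. By (6),

$$S_l=w\Big(-\frac12+\frac i2\cot\frac t2\Big)-\frac{w\rho\,u_le^{ilt}}{e^{-it}-1}+R,\qquad \int_T^{2T}|R|\le C\varepsilon^2 .$$

Hence $\int|S_l|\le C\varepsilon$ on the piece, and so $\int|\dot\phi_l|\le1$ there. An integration by parts now shows that the middle term has integral $O(\varepsilon/(lT))$ over any subinterval. This proves (a), and summing over the pieces proves (c).

It also gives $|\int_0^tX_l|\le C\varepsilon\tau$. Since $\dot\phi_l=b_l+X_l$ and $\phi_l(0)=\phi_l(\pi)=0$, part (b) follows. Finally $C\varepsilon\tau\le\eta/2$, which improves the first bound in (7). ∎

#### 3. Thresholds

From now on $w=\varepsilon$. Put

$$E_l(t)=\exp\int_0^tY_l,\qquad \gamma_l(t)=\int_0^t\frac{X_l}{E_l}.$$

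Consider a test oscillator $y$ with frequency $a_l+\delta$, driven by the comb phases $x_0,\dots,x_{l-1}$. The difference $D=y-x_l$ obeys

$$\dot D=\delta+X_l(\cos D-1)-Y_l\sin D. \tag{18}$$

In terms of $W=\cot(D/2)/E_l$, this becomes

$$\dot W=\frac{X_l}{E_l}-\frac\delta2\Big(\frac1{E_l}+E_lW^2\Big). \tag{19}$$

**Lemma 5.** *There is an absolute constant $0<\delta_0\le1$ with the following property. For every sufficiently small $w>0$ there is an $l$, with $2\le l\le n$, such that $y-lt$ is bounded for $t\ge0$ whenever*

$$\dot y=a_l+f(t)+w\sum_{j<l}\cos(y-x_j)$$

*and $0\le f(t)\le\delta_0$ for all large $t$.*

*Proof.* By Lemma 4, $E_l=(1+lt)^w(1+O(w\tau))$, and $\ln E_l$ has variation $O(w)$ on each piece. Integration by parts on any subinterval of a piece gives

$$\Big|\int X_l\,\varphi\Big|\le Cq\,(\sup|\varphi|+\mathrm{Var}\,\varphi). \tag{20}$$

First take $\varphi=1/E_l$. The sum of $(lT)^{-w}$ over the pieces is $O(1/w)$, so

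$$|\gamma_l(t)|\le C_1w\qquad(0\le t\le\pi) \tag{21}$$

for an absolute constant $C_1$.

Next take $\varphi=1/E_l-(1+nt)^{-w}$. On each piece, $\sup|\varphi|+\mathrm{Var}\,\varphi\le Cw(\tau+\ln(n/l))$. Sum (20) over the pieces, average over $l$, and use Eq. (3). With $Z=\sum_{l=0}^ne^{ix_l}$, we find

$$\frac1n\sum_{l=1}^n\gamma_l(\pi)=\frac w{2n}\int_0^\pi\frac{|Z|^2-(n+1)}{(1+nt)^w}\,dt+O(w^2\tau^2).$$

For $t\le1/n$ we have $|x_l|\le1+\eta$, so $|Z|\ge n/2$. Thus the term $|Z|^2$ contributes at least $w/16$. The term $n+1$ contributes $O(wn^{-w})=O(w^2)$.

By (21), the indices $l<wn$ contribute only $O(w^2)$ to the average. So there is an $l\ge wn$ with $\gamma_l(\pi)\ge w/30$. For this $l$, the number $l^w$ is comparable to $1/w$. Hence

$$\int_0^\pi\frac{dt}{E_l}\le Cw,\qquad E_l\le\frac Cw .$$

Solve (18) with $\delta=\delta_0$ and $D(0)=-\pi$, so that $W(0)=0$. As long as $|W|\le2C_1w$, Eq. (19) gives $|W-\gamma_l|\le C\delta_0w$. If $\delta_0$ is a small enough absolute constant, this persists up to $t=\pi$, and $W(\pi)>0$. That is, $D(\pi)<-\pi$.

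The solution has the symmetry $D(-t)=-2\pi-D(t)$. So $D(\pi)<D(-\pi)$. Since (18) is $2\pi$-periodic in $t$ and its flow preserves order, this solution is bounded above for $t\ge0$.

For $\delta=0$, the function $D=0$ is a solution. Comparing $y-x_l$ with translates of these two solutions by multiples of $2\pi$ proves the lemma. ∎

#### 4. Stability

So far the comb is only one special solution. We now adjust its frequencies so that every solution approaches it.

To first order, $\phi_j=w\sum_{m\le j}\sin(mt)/m$ and $\ln E_j=w\sum_{m\le j}(1-\cos mt)/m$. Inserting these gives

$$\int_0^\pi X_j=-\frac{\pi w^2}2\sum_{j/2<m\le j}\frac1m+O(w^3),\qquad \gamma_j(\pi)=\frac{\pi w^2}2\sum_{1\le m\le j/2}\frac1m+O(w^3),$$

where the errors may depend on $j$. By analyticity, for all $w$ outside a countable set, $\gamma_j(\pi)\ne0$ for every $j\ge2$. We fix such a $w$.

**Lemma 6.** *Given $l\ge2$ and $\epsilon>0$, we can change $a_2,\dots,a_{l-1}$ by less than $\epsilon$ so that the following holds. After a common rotation and a shift of time, the first $l$ phases of every solution of Eq. (5) eventually stay within $\epsilon$ of the comb phases, modulo $2\pi$.*

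*Proof.* Oscillator $0$ is at rest, and oscillator $1$ turns periodically without stopping. A rotation and a time shift make both agree exactly with the comb.

For $j\ge2$, consider Eq. (18) with index $j$. At $\delta=0$, Eq. (19) shows that one period changes $W$ by $2\gamma_j(\pi)\ne0$. So the period map of $D$ fixes the multiples of $2\pi$ and moves every other point in one direction. Suppose it moves them down; the other case is symmetric.

Given a small $\epsilon_1$, choose $\delta>0$ so small that all points of $[\epsilon_1,2\pi-\epsilon_1]$ still move down. The point $0$ now moves up. Both facts hold, with a uniform margin, in the presence of any sufficiently small bounded forcing.

An orbit then cannot cross $2\pi\mathbb Z$ downward, or $\epsilon_1+2\pi\mathbb Z$ upward. It also cannot remain in $[\epsilon_1,2\pi-\epsilon_1]$ modulo $2\pi$. So, at integer multiples of the period, it eventually stays within $\epsilon_1$ of one multiple of $2\pi$. Between these times the error tends to zero with $\epsilon_1$, $\delta$ and the forcing.

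The deviations of the earlier oscillators from the comb are such a forcing. We choose the changes of frequency in the order $j=l-1,\dots,2$, each time requiring the earlier oscillators to be as accurate as the later ones need. The conclusion then follows by induction in increasing $j$. ∎

#### 5. The locked group

We can now prove Theorem 2. Choose $w$ between $c\kappa/2M$ and $c\kappa/M$, outside the countable set above. Take $c$ small enough that Lemmas 4 and 5 apply and $4Mw/\kappa\le\delta_0$.

Let $l$ be as in Lemma 5. Keep the first $l$ comb oscillators, and adjust them by Lemma 6 with $\epsilon=\min(1/l,1/10)$. Then append $M$ oscillators with frequencies

$$a_l+(M+1)w+m\Delta,\qquad m=0,\dots,M-1 .$$

By Lemma 4(b), all the spacings before this group are at least $1/2$, which exceeds $\Delta=w/k$. So the frequencies are separated.

Take any solution, rotated and shifted as in Lemma 6. For large $t$, the errors of the comb change the velocity of an appended oscillator by at most $w$. The other appended oscillators change it by at most $(M-1)w$. So each appended oscillator satisfies the equation of Lemma 5 with

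$$0\le f\le(2M+1)w+Mw/k\le\delta_0 .$$

All $M$ phases therefore stay a bounded distance from $lt$, and they are locked. Finally $N=l+M\le w^{-1/w}+M$, which gives the stated bound. ∎

## V. Discussion

The bound $\mathrm{int}(k)$ belongs to the leading group. Behind it, the faster oscillators can act as an amplifier, and at any fixed $k$ suitable frequencies give locked groups of any size. By Eq. (4), the one-way Type 1 network can lock a pair at a coupling within a factor $O(\ln\ln N)$ of the least possible in any network with separated frequencies.

The example has limits. The comb is finely tuned, its spacing is of order $M\Delta/\kappa$, and we have not estimated the constants or the time needed to lock. Theorem 2 says nothing about the equally spaced frequencies of [1]. For those, the later groups at noninteger $k$ remain to be understood.

Two further questions seem natural. Is the factor $\ln\ln N$ in Eq. (4) necessary? It arises here because a kick of size $w$ must be amplified by $1/w$. And is there a similar example for Type 2 oscillators ($\alpha=0$)? Theorem 3 applies to them, but our construction uses the time-reversal symmetry of Type 1.

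## References

1. L. M. Sander, "Kuramoto oscillators with asymmetric coupling," arXiv:2410.19156 (2024).
2. S. Aktay, L. M. Sander, and M. Zochowski, "Neuromodulatory effects on synchrony and network reorganization in networks of coupled Kuramoto oscillators," Phys. Rev. E **110**, 044401 (2024).
3. R. Delabays, P. Jacquod, and F. Dörfler, "The Kuramoto model on oriented and signed graphs," arXiv:1807.11410.
4. B. Ottino-Löffler and S. H. Strogatz, "Kuramoto model with uniformly spaced frequencies: Finite-$N$ asymptotics of the locking threshold," arXiv:1512.02321.
5. "Predicting the oscillatory regimes of global synchrony induced by secondary clusters," arXiv:2512.24765.
6. S. A. Marvel, R. E. Mirollo, and S. H. Strogatz, "Phase oscillators with global sinusoidal coupling evolve by Möbius group action," arXiv:0904.1680.
7. R. Johnson and J. Moser, "The rotation number for almost periodic potentials," Commun. Math. Phys. **84**, 403 (1982).
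8. S. H. Strogatz, R. E. Mirollo, and P. C. Matthews, "Coupled nonlinear oscillators below the synchronization threshold: Relaxation by generalized Landau damping," Phys. Rev. Lett. **68**, 2730 (1992).
9. K. A. Matveev, D. Yue, and L. I. Glazman, "Tunneling in one-dimensional non-Luttinger electron liquid," Phys. Rev. Lett. **71**, 3351 (1993).
10. L. Carleson, "On convergence and growth of partial sums of Fourier series," Acta Math. **116**, 135 (1966); R. A. Hunt, "On the convergence of Fourier series," in *Orthogonal Expansions and their Continuous Analogues* (Southern Illinois University Press, 1968), p. 235.
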